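# Can the best approximation be estimated? Nonidentified instrumental regression without first-stage smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When completeness fails in nonparametric IV regression, the Tikhonov estimator converges to the best approximation of the structural function, provided that the operator is estimated at a known rate. This paper shows that no estimator can simply dispense with the proviso. Suppose that the regressor is not discrete, that the instrument takes infinitely many values, and that their joint density is only assumed to be bounded and bounded away from zero. If a null space of dimension one is allowed, then, whatever class is assumed for the structural function, a continuous feature of the identified set has a pointwise consistent estimator only if it is determined by the mean of the outcome. For a compact class, the best worst-case limiting risk for the best approximation is zero under completeness and exactly one quarter of the largest variance in the class without it. For a norm ball, linear functionals are consistently estimable under completeness, but every estimator that achieves this has, in some nonidentified model, all values in the identified interval as subsequential limits. Source conditions of all orders with unknown constants do not restore consistency for the best approximation, even if the density is everywhere differentiable.

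**Keywords:** completeness, nonparametric IV regression, minimum-norm solution, identified set, universal consistency.

**JEL Classifications:** C14, C26

## 1 Introduction

The nonparametric instrumental regression $Y=\varphi(Z)+U$, $\mathbb E[U|W]=0$, is the leading econometric example of a linear equation

$$K\varphi=r$$

in which both the operator and the right side have to be estimated. Here $K\phi=\mathbb E[\phi(Z)|W]$ and $r=\mathbb E[Y|W]$. The model is complete if $K$ is injective. Otherwise the equation determines only the affine set $\varphi+\mathcal N(K)$, and a natural target is its element of smallest norm, $\varphi_1$. Babii and Florens (2020) call $\varphi_1$ the best approximation, since it is the projection of $\varphi$ on $\mathcal N(K)^\perp$. They bound the risk of the Tikhonov estimator of $\varphi_1$ without completeness, and conclude that nonparametric IV has a projection interpretation comparable to that of least squares.¹

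A regression function can be estimated consistently with no smoothness at all, see Stone (1977). The bounds of Babii and Florens, in contrast, use a rate for $\hat K-K$, which they derive from the Hölder smoothness of the density of $(Z,W)$. In a complete model with $\varphi$ in a compact set, consistency requires no such rate. One might therefore expect a data-driven penalty, or some other estimator, to remove the requirement in nonidentified models too. We show that this is impossible.

Our results concern consistency at each fixed distribution, with no uniformity and no rate. Minimax lower bounds, such as those of Chen and Reiss (2011), let the distribution change with the sample size and do not settle this question. In the linear IV model, for instance, $\varphi_1$ is discontinuous in the distribution and is nevertheless consistently estimable.

The first contribution is a dichotomy for models with known marginals and no smoothness restriction on the joint density. If $Z$ is discrete or $W$ takes finitely many values, the whole identified set can be estimated consistently. In every other case, a continuous feature of that set can be estimated only if it is a function of $\mathbb EY$. This holds even if $\varphi$ is known and $\dim\mathcal N(K)\le1$. For a compact class of structural functions we find the limiting risk for $\varphi_1$ exactly. It is attained by shrinking a minimum distance estimator halfway to its mean.

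The second contribution is to show that, when only a norm bound on $\varphi$ is available, changing the target does not help. Linear functionals are then consistently estimable in all complete models. Any estimator with this property fails to converge to anything in some model with a one-dimensional null space. Along subsequences, it converges to every value that the model allows.

The proofs alternate forever between complete and incomplete models. Arguments of this type, and the link between consistency and topology, are well established.² The step specific to our problem is an oblique projection that restores a null space, almost in its former position, by a perturbation that a sample of given size cannot detect. Nonconvergence of particular projection methods for deterministic equations was shown by Seidman (1980) and Du (2008). Bakushinskii (1984) showed that deterministic regularization needs a known noise level, and Harrach, Jahn, and Potthast (2020) removed this need for i.i.d. data and a known operator. Our results show that a similar obstruction returns when the operator is a conditional expectation that has to be estimated.

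Section 2 describes the models. Section 3 gives the dichotomy and the limiting risk. Section 4 presents an explicit family that satisfies all source conditions. Section 5 treats linear functionals, and Section 6 concludes. Proofs are in Appendix A.1.

¹ For other positive results on minimum-norm solutions, see Florens, Johannes, and Van Bellegem (2011), Chen and Pouzo (2012), Bennett et al. (2023), and, for a reproducing kernel norm, Meunier et al. (2024). They use smoothness, sieve approximation, or realizability conditions that are not imposed here.

² See Le Cam and Schwartz (1960) and Dembo and Peres (1994). Boeken et al. (2026) use Baire's theorem to rule out consistent finite-precision tests of conditional independence. Ben-Artzi et al. (2020) use alternating constructions for deterministic computational problems.

## 2 Identification

We observe an i.i.d. sample from the law $P$ of $(Y,Z,W)\in\mathbf R\times\mathbf R^p\times\mathbf R^q$, with $\mathbb EY^2<\infty$. The marginal laws $\lambda$ of $Z$ and $\pi$ of $W$ are fixed and known, which only strengthens the lower bounds. The pair $(Z,W)$ has a density $f$ with respect to $\lambda\otimes\pi$, and $0<\inf f\le\sup f<\infty$.

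Put $\mathcal E=L_2(\lambda)$, and let $\mathcal E_0$ be its subspace of mean-zero functions. The operator $(K\phi)(w)=\langle\phi,f(\cdot,w)\rangle$ is Hilbert–Schmidt, and the identified set is

$$\Phi_P=\{\phi\in\mathcal E:K\phi=r\}.$$

Integrating over $w$ shows that $\mathcal N(K)\subset\mathcal E_0$ and that every element of $\Phi_P$ has mean $\mathbb EY$.

Prior information about the structural function is described by a nonempty set $\Theta\subset\mathcal E$. For $d\in\{0,1,\dots,\infty\}$, let

$$\mathcal M_d(\Theta)=\{P:\ \Phi_P\cap\Theta\ne\emptyset,\ \dim\mathcal N(K)\le d\}.$$

The complete models form $\mathcal M_0(\Theta)$. An estimator is a sequence of measurable functions of the sample with values in a separable metric space. It is *consistent* on a class if it converges in probability to its target under each law in the class.

**Assumption 2.1.** *The law $\lambda$ is not concentrated on a countable set, and the law $\pi$ is not concentrated on a finite set.*

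This covers continuous instruments, and also the countably valued instruments in Example 2.4 of Babii and Florens (2020).

Let $\mathcal S$ be the collection of nonempty closed affine subsets of $\mathcal E$, and let $\Pi_\Phi$ be the projection on $\Phi\in\mathcal S$. For a dense sequence $(h_i)$ in $\mathcal E$, put

$$\rho(\Phi,\Psi)=\sum_{i\ge1}2^{-i}\big(1\wedge\|\Pi_\Phi h_i-\Pi_\Psi h_i\|\big).$$

Then $(\mathcal S,\rho)$ is a separable metric space, and convergence in $\rho$ is pointwise convergence of the projections. A *continuous feature* is a continuous map $T$ from $\mathcal S$ to a separable metric space.

**Example 2.1 (Best approximation).** The best approximation $\varphi_1=\Pi_{\Phi_P}0$ is a continuous feature. So are its linear functionals, the solution $\Pi_{\Phi_P}h$ closest to a prior guess $h$, and the distance from $h$ to the identified set.

**Example 2.2 (Nonidentified part of a functional).** The projection of $\mu\in\mathcal E$ on $\mathcal N(K)$ is $\mu_0=\Pi_{\Phi_P}\mu-\Pi_{\Phi_P}0$, which is a continuous feature. It vanishes exactly when $\langle\cdot,\mu\rangle$ is constant on $\Phi_P$.

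## 3 Asymptotic risk bounds

### 3.1 Features of the identified set

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, that $\Theta$ is nonempty, and that $1\le d\le\infty$. If a continuous feature $T$ has a consistent estimator on $\mathcal M_d(\Theta)$, then*

$$T(\Phi_P)=T(\Phi_{P'})\quad\text{for all }P,P'\in\mathcal M_d(\Theta)\text{ with }\mathbb E_PY=\mathbb E_{P'}Y.$$

The set $\Theta$ may be a Sobolev ball, a parametric family, or a single function.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds, that $\Theta$ contains a nonconstant function, and that $\mu\in\mathcal E$ is nonconstant. Then none of $\varphi_1$, $\langle\varphi_1,\mu\rangle$, and $\mu_0$ has a consistent estimator on $\mathcal M_1(\Theta)$. Moreover, no test of completeness has an error probability that tends to zero under every law in $\mathcal M_1(\Theta)$.*

Canay, Santos, and Shaikh (2013) show that tests of completeness with uniformly controlled size have trivial power. The last claim requires no uniform size control.

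Continuity cannot be dropped from Theorem 3.1. For example, whether a given function belongs to $\Phi_P$ can be decided consistently from sample moments. For compact $\Theta$, the intersection $\Phi_P\cap\Theta$ is in general also discontinuous in $\Phi_P$. Hence there is no conflict with inference on that intersection, as in Santos (2012), or with selecting a solution by a Sobolev penalty.

The idea of the proof is as follows. Suppose that $K\nu=0$. A perturbation of size $\eta$ makes the model complete, and at some sample size a consistent estimator behaves accordingly. Now replace $\nu$ by $\nu+te$, where $e$ oscillates rapidly. A second perturbation, proportional to $e$ and of size about $\eta/t$, puts this function in the null space. If the oscillation is fast enough, the change is invisible at the sample size just chosen. With $\eta\ll t\ll1$ all changes are small, so the cycle can be repeated indefinitely.

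### 3.2 Hilbert space risk

For an estimator of the best approximation, define the limiting risk

$$\mathcal R_d(\hat\varphi)=\sup_{P\in\mathcal M_d(\Theta)}\ \limsup_{n\to\infty}\ \mathbb E_P\|\hat\varphi_n-\varphi_1\|^2.$$

The limit is taken first, so the law cannot depend on $n$.

Let $(D_j)_{j\ge1}$ list $\mathbf R^q$ and all boxes with rational corners, and put

$$\hat\Delta(\phi)^2=\sum_{j\ge1}4^{-j}\Big(\frac1n\sum_{i=1}^n(Y_i-\phi(Z_i))\mathbf 1\{W_i\in D_j\}\Big)^2.$$

The minimum distance estimator $\tilde\varphi_n$ minimizes $\hat\Delta$ over the first $\lceil n^{1/4}\rceil$ terms of a fixed dense sequence in $\Theta$. It is a variant of the estimator of Newey and Powell (2003).

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that $\Theta$ is compact in $\mathcal E$. Put $V=\max_{\phi\in\Theta}\operatorname{Var}\phi(Z)$. Then*

$$\inf_{\hat\varphi}\mathcal R_d(\hat\varphi)=\begin{cases}0,&d=0,\\ V/4,&1\le d\le\infty.\end{cases}$$

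*The first value is attained by $\tilde\varphi_n$ and the second by $\frac12(\tilde\varphi_n+\langle\tilde\varphi_n,1\rangle)$. For $d\ge1$, the smallest value of $\mathcal R_d$ among estimators consistent on $\mathcal M_0(\Theta)$ is $V$.*

One missing direction thus costs as much as infinitely many. An estimator that is consistent under completeness has a limiting risk no smaller than that of the sample mean of $Y$, which ignores both $Z$ and $W$.

### 3.3 When consistency is restored

The next result follows from standard arguments for Tikhonov regularization. We include it to locate the boundary of the negative results.

**Theorem 3.3.** *The identified set has a consistent estimator, in the metric $\rho$, on each of the following subclasses of $\mathcal M_\infty(\mathcal E)$:*

*(i) the models in which $K$ has finite, unknown rank, and hence all models if $W$ takes finitely many values;*

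*(ii) all models, if $Z$ is discrete;*

*(iii) if $\lambda$ is uniform on $[0,1]^p$, the models in which $f$ is Hölder continuous in $z$, uniformly in $w$, with unknown exponent and constant.*

*In addition, $\varphi_1$ has a consistent estimator on*

*(iv) the models in which $\varphi_1=(K^*K)^{\beta/2}\psi$ with $\|\psi\|\le C$, for known $\beta,C>0$.*

By (i) and (ii), Assumption 2.1 describes exactly when the identified set fails to be estimable on $\mathcal M_\infty(\Theta)$.

## 4 Source conditions

The densities built for Section 3 need not be continuous, and no source condition is imposed there. We now give an explicit family with much more regularity, at the price of infinite-dimensional null spaces.

Let $\lambda$ and $\pi$ be uniform on $[0,1]$, and let

$$Y=\varphi(Z)+U,\qquad\varphi(z)=\sqrt{12}\,(z-1/2),$$

where $U\sim N(0,1)$ is independent of $(Z,W)$. Take $\omega\in C_c^\infty(0,1)$ with unit norm and orthogonal to affine functions, and extend it with period one. For $j,k\in\mathbf N=\{1,2,\dots\}$, put

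$$e_{j,k}(z)=2^{j/2}\omega(k2^jz)\,\mathbf 1\{2^{-j}<z<2^{1-j}\},\qquad e_{j,\infty}=0.$$

Fix $\epsilon\in(0,1/2)$, and let $\sigma_j=c\,2^{-j^2}$ and $\gamma_j=\epsilon\,2^{-j^3}$. For $x\in\mathcal X=(\mathbf N\cup\{\infty\})^{\mathbf N}$, let $P_x$ be the model with density

$$f_x(z,w)=1+\sum_{j\ge1}\sigma_j\,e_{j,1}(w)\{\gamma_j\varphi(z)+e_{j,x_j}(z)\}.$$

The constant $c>0$ is small enough that $|f_x-1|\le1/2$ for all $x$.

**Theorem 4.1.** *For every $x\in\mathcal X$:*

*(i) $f_x$ is differentiable at every point of $[0,1]^2$ and infinitely differentiable away from the origin;*

*(ii) $\varphi_1$ is in the range of $(K^*K)^{\beta/2}$ for every $\beta>0$;*

*(iii) $\varphi_1=\varphi$ if some $x_j$ is infinite, and $\|\varphi_1\|\le\epsilon$ otherwise.*

*No test distinguishes the two cases in (iii) consistently on $\{P_x:x\in\mathcal X\}$. In particular, neither $\varphi_1$ nor $\langle\varphi_1,\varphi\rangle$ has a consistent estimator on this family.*

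Each $P_x$ satisfies Assumption 3.1 of Babii and Florens (2020) for every $\beta$, with a constant that depends on $x$ and $\beta$. Therefore the constant in Theorem 3.3(iv) cannot be left unknown. Likewise, Theorem 3.3(iii) covers all continuously differentiable densities on the square, and it cannot be extended to all differentiable ones.

## 5 Linear functionals

Theorem 3.1 leaves open the possibility of estimating some discontinuous selection from the identified set. We now rule this out when the only information on $\varphi$ is that it lies in $B=\{\phi\in\mathcal E:\|\phi\|\le C\}$ for a known $C>0$.

Let $L$ be a weakly continuous map from $B$ to a separable metric space. The main example is $L(\phi)=\langle\phi,\mu\rangle$. Another is the identity map into $B$ with its weak topology, which covers all linear functionals at once. The values of $L$ compatible with $P$ form the set $I_P=L(\Phi_P\cap B)$.

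**Theorem 5.1.** *(i) Let $\tilde\varphi_n$ be the minimum distance estimator with $\Theta=B$. Under every $P\in\mathcal M_\infty(B)$, the distance from $L(\tilde\varphi_n)$ to $I_P$ tends to zero in probability. In particular, $L(\varphi)$ has a consistent estimator on $\mathcal M_0(B)$.*

*(ii) Suppose that Assumption 2.1 holds, and let $\hat T_n$ be any estimator consistent for $L(\varphi)$ on $\mathcal M_0(B)$. Let $P_*\in\mathcal M_\infty(B)$ have density $f_*$. Let $\Psi\subset\Phi_{P_*}$ be an affine set of finite dimension $d\ge1$ that meets the interior of $B$. For every $\epsilon>0$, there is $P\in\mathcal M_d(B)$, with density $f$, such that*

$$\|f-f_*\|_{L_2(\lambda\otimes\pi)}\le\epsilon,\qquad\|\Pi_{\Phi_P}h-\Pi_\Psi h\|\le\epsilon(1+\|h\|)\quad\forall h\in\mathcal E,\tag{1}$$

*and every point of $I_P$ is the limit in $P$-probability of $\hat T_n$ along some nonrandom subsequence.*

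Part (i) is a weak compactness argument of the kind used by Chen and Pouzo (2012). Part (ii) shows that it is the most that can be achieved: an estimator can be confined to $I_P$, but in some models not to any smaller closed set. By (1), these models have first stages arbitrarily close to the given one, so the phenomenon is not limited to nearly irrelevant instruments.

**Corollary 5.1.** *Suppose that Assumption 2.1 holds, that $\mu\in\mathcal E_0$ has unit norm, and that $0<\epsilon<C$. If $\hat T_n$ is consistent for $\langle\varphi,\mu\rangle$ on $\mathcal M_0(B)$, then under some $P\in\mathcal M_1(B)$ every number in $[-C+\epsilon,C-\epsilon]$ is a subsequential limit in probability of $\hat T_n$.*

Before any data are seen, the functional is known to lie in $[-C,C]$. Under one fixed law, the estimator keeps revisiting nearly all of this interval, and it has no limit in distribution.

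## 6 Conclusion

Babii and Florens (2020) showed that completeness can be dispensed with when the operator is estimated at a known rate. With a nondiscrete regressor, an infinitely valued instrument, and no smoothness of the first stage, completeness decides whether estimation is possible. Under completeness, compactness of the structural class gives consistency in norm, and a norm bound gives consistency for linear functionals. Once a single null direction is allowed, no class containing a nonconstant function makes the best approximation estimable. Under a norm bound alone, no other selection from the identified set can take its place.

# APPENDIX

## A.1 Proofs

For a bounded density $f$ and a bounded function $u$, let $P[f,u]$ be the law under which $(Z,W)$ has density $f$ and $Y-u(Z,W)$ is an independent standard normal variable. The total variation distance satisfies

$$\mathrm{TV}\big(P[f,u]^n,P[f',u']^n\big)\le n\big(\|f-f'\|_\infty+\|u-u'\|_\infty\big).\tag{A.1}$$

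Let $d_{BL}$ be the largest difference between the integrals of a $[0,1]$-valued 1-Lipschitz function under two laws. It is at most TV, and it metrizes weak convergence on a separable metric space, see Dudley (2002), Theorem 11.3.3. We write $\mathcal L_P(\hat T_n)$ for the law of $\hat T_n$ under $P$.

**Proposition A.1.1.** *If $f_k\to f$ weakly in $L_2(\lambda\otimes\pi)$ and $\|u_k-u\|_\infty\to0$, then $P[f_k,u_k]^n(E)\to P[f,u]^n(E)$ for every $n$ and every Borel set $E$.*

*Proof.* By (A.1), we may take $u_k=u$. Then $P[f_k,u]^n(E)=\langle f_k^{\otimes n},H\rangle$, where $H$ is the conditional probability of $E$ given $(Z_i,W_i)_{i\le n}$. This function is bounded and does not depend on $k$. The sequence $f_k^{\otimes n}$ is bounded in $L_2$ and converges to $f^{\otimes n}$ when tested against product functions. Hence it converges weakly. □

The next proposition is the main step. It produces a single nonidentified model that imitates a sequence of complete models.

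**Proposition A.1.2.** *Suppose that Assumption 2.1 holds, and let the following be given:*

- *a model $P_*$ with density $f_*$ and operator $K_*$, and a function $\varphi\in\Phi_{P_*}$;*
- *a set $\Psi=\varphi+N_0$, where $N_0\subset\mathcal N(K_*)$ is a subspace of finite dimension $d\ge1$;*
- *a set $\Gamma$, equal either to $\{\varphi\}$ or to a ball $\{\|\phi\|\le C\}$ with $C>\|\varphi\|$;*
- *an estimator $\hat T_n$, and integers $n(Q,m)\ge m$ for all $Q\in\mathcal M_0(\Gamma)$ and $m\ge1$.*

*For every $\epsilon>0$, there are $P\in\mathcal M_d(\Gamma)$ and $Q_m\in\mathcal M_0(\Gamma)$, with $\Phi_{Q_m}=\{\phi_m\}$, such that:*

*(a) the null space under $P$ has dimension $d$, and (1) holds;*

*(b) $d_{BL}\big(\mathcal L_P(\hat T_{n_m}),\mathcal L_{Q_m}(\hat T_{n_m})\big)\le2/m$, where $n_m=n(Q_m,m)$;*

*(c) every element of $\Phi_P\cap\Gamma$ is a limit point of $(\phi_m)$ in norm.*

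*Proof.* If $\Gamma=\{\varphi\}$, fix any $C>\|\varphi\|$. We may assume that $\epsilon<1$ and $\epsilon(1+C)<C-\|\varphi\|$.

**Step 1: ingredients.** Normalized Rademacher functions on the nonatomic part of $\lambda$ give an orthonormal sequence $(e_l)$ in $\mathcal E_0$ with $\|e_l\|_\infty\le\kappa<\infty$. Choose $b_i\in\mathcal E_0$ with $\|b_i\|_\infty\le1/i$ whose span is dense in $\mathcal E_0$. Choose a sequence $(\theta_m)$ in $\Gamma$ that has every element of $\Gamma$ as a limit point.

Let $f_0$ be obtained by averaging $f_*(z,\cdot)$ under $\pi$ over the cells of a finite partition of $\mathbf R^q$, with $f_0=1$ on null cells. By martingale convergence, the partition can be chosen so that $\|f_0-f_*\|_{L_2}\le\epsilon/2$. Averaging preserves the marginals and the bounds on the density. The operator $K_0$ is $K_*$ followed by a conditional expectation, so $N_0\subset\mathcal N(K_0)$. Put $\phi_0=\varphi$, $r_0=K_0\varphi$, and $\Psi_0=\Psi$.

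By Assumption 2.1, some cell contains infinitely many disjoint sets of positive $\pi$-measure. Hence there are nonzero functions $g_{m,i}\in L_2(\pi)$, $m,i\ge1$, with mean zero and $|g_{m,i}|\le1$, that vanish outside disjoint subsets of that cell. Let $G_m$ be the union of the sets $\{g_{l,i}\ne0\}$ over $l>m$ and $i\ge1$.

We construct densities $f_m$ with marginals $\lambda,\pi$ and operators $K_m$, subspaces $N_m\subset\mathcal N(K_m)$ of dimension $d$, and functions $\phi_m\in\Gamma$. We put $r_m=K_m\phi_m$ and $\Psi_m=\phi_m+N_m$. The following properties hold for $m=0$ and will be maintained:

- (P1) the set $\{f_m(\cdot,w):w\in\mathbf R^q\}$ is relatively compact in $\mathcal E$;
- (P2) the function $f_m(\cdot,w)$ is the same for all $w\in G_m$.

Stage $m$ changes the density by at most $\zeta_m$ in the uniform norm. Here $\zeta_1=\frac14\min(\epsilon,\inf f_0)$, and $\zeta_{m+1}\le\zeta_m/2$ is chosen at the end of stage $m$. All densities therefore stay bounded and above $\frac12\inf f_0$.

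**Step 2: making the model complete.** At stage $m$, put $\phi_m=\Pi_{\Psi_{m-1}}\theta_m$ if this point lies in $\Gamma$, and $\phi_m=\phi_{m-1}$ otherwise. In both cases $\phi_m\in\Psi_{m-1}\cap\Gamma$, so $K_{m-1}\phi_m=r_{m-1}$. Put

$$t=\frac{\epsilon\,2^{-m}}{5d(1+C)},$$

and choose $\eta>0$ with $\eta(1+d\kappa/t)<\zeta_m$. Define

$$f'(z,w)=f_{m-1}(z,w)+\eta\sum_{i\ge1}b_i(z)g_{m,i}(w).$$

This density has the required marginals, and its operator is

$$K'h=K_{m-1}h+\eta\sum_{i\ge1}\langle b_i,h\rangle g_{m,i}.$$

By (P2), $K_{m-1}h$ is constant on $G_{m-1}$, so the terms on the right are mutually orthogonal. If $K'h=0$, then $h\in\mathcal N(K_{m-1})\subset\mathcal E_0$ and $h\perp b_i$ for all $i$, whence $h=0$. Thus

$$Q_m=P[f',K'\phi_m]$$

is a complete model with structural function $\phi_m$. Fix $n_m=n(Q_m,m)$.

Since $b_i\to0$, the density $f'$ satisfies (P1). It also does not depend on $w\in G_m$.

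**Step 3: restoring the null space.** Let $\nu_1,\dots,\nu_d$ be an orthonormal basis of $N_{m-1}$. Since $K_{m-1}\nu_j=0$, we have $\|K'\nu_j\|_\infty\le\eta$. For $k\ge1$, put

$$\nu_j^k=\nu_j+te_{k+j},\qquad N^k=\operatorname{span}\{\nu_1^k,\dots,\nu_d^k\}.$$

As $k\to\infty$, the matrix $(\langle e_{k+i},\nu_j^k\rangle)_{i,j\le d}$ tends to $tI$. For large $k$, there are therefore $\tilde e_1^k,\dots,\tilde e_d^k$ in the span of $e_{k+1},\dots,e_{k+d}$ such that

$$\langle\tilde e_i^k,\nu_j^k\rangle=\mathbf 1\{i=j\},\qquad\|\tilde e_j^k-e_{k+j}/t\|_\infty\to0.$$

Define

$$f^k(z,w)=f'(z,w)-\sum_{j=1}^d\tilde e_j^k(z)\,(K'\nu_j^k)(w).$$

Both factors in each product have mean zero, so the marginals are unchanged. The corresponding operator is

$$K^kh=K'\Big(h-\sum_{j=1}^d\langle\tilde e_j^k,h\rangle\nu_j^k\Big).$$

The sum is an oblique projection of $h$ on $N^k$. Since $K'$ is injective, $\mathcal N(K^k)=N^k$.

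A weakly null sequence converges to zero uniformly on compact sets, so (P1) gives $\|K'e_l\|_\infty\to0$. Hence, uniformly in $(z,w)$,

$$f^k(z,w)-f'(z,w)=-\frac1t\sum_{j=1}^de_{k+j}(z)(K'\nu_j)(w)+o(1).$$

It follows that $\limsup_k\|f^k-f'\|_\infty\le d\kappa\eta/t$ and that $f^k\to f'$ weakly. Also $\|K^k\phi_m-K'\phi_m\|_\infty\to0$, because $\langle\tilde e_j^k,\phi_m\rangle\to0$. By Proposition A.1.1, the law of $\hat T_{n_m}$ under $P[f^k,K^k\phi_m]$ converges to its law under $Q_m$.

The Gram matrix of the $\nu_j^k$ tends to $(1+t^2)I$. Therefore $\Pi_{N^k}=(1+t^2)^{-1}\sum_j\nu_j^k\otimes\nu_j^k+o(1)$ in operator norm, which gives $\limsup_k\|\Pi_{N^k}-\Pi_{N_{m-1}}\|\le4dt$.

We can thus fix $k$ so large that $f_m=f^k$, $N_m=N^k$, and $P_m=P[f_m,r_m]$ satisfy

$$\|f_m-f_{m-1}\|_\infty\le\zeta_m,\qquad\|\Pi_{N_m}-\Pi_{N_{m-1}}\|\le\frac{\epsilon2^{-m}}{1+C},\tag{A.2}$$

$$d_{BL}\big(\mathcal L_{P_m}(\hat T_{n_m}),\mathcal L_{Q_m}(\hat T_{n_m})\big)\le1/m.\tag{A.3}$$

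Since $r_m-r_{m-1}=(K_m-K_{m-1})\phi_m$, we also have $\|r_m-r_{m-1}\|_\infty\le C\zeta_m$. Property (P1) is preserved because the functions $(f^k-f')(\cdot,w)$ form a bounded subset of a finite-dimensional space. Property (P2) is preserved because $K'\nu_j^k$ is constant on $G_m$.

Finally, choose $\zeta_{m+1}\in(0,\zeta_m/2]$ so small that $2(1+C)n_m\zeta_{m+1}\le1/m$ and

$$\|h\|\le1,\quad h\perp N_m,\quad\|K_mh\|\le2\zeta_{m+1}\quad\Longrightarrow\quad\max_{i\le m}|\langle h,h_i\rangle|\le1/m.\tag{A.4}$$

If no such choice existed, a weak limit of counterexamples would be a nonzero element of $N_m^\perp\cap\mathcal N(K_m)$. This is impossible, since $\mathcal N(K_m)=N_m$.

**Step 4: the limit.** The sequences $f_m$ and $r_m$ converge uniformly to some $f$ and $r$, with

$$\|f-f_m\|_\infty\le2\zeta_{m+1},\qquad\|r-r_m\|_\infty\le2C\zeta_{m+1}.$$

Put $P=P[f,r]$, with operator $K$. Then (b) follows from (A.1) and (A.3), and $\|f-f_*\|_{L_2}\le\epsilon/2+2\zeta_1\le\epsilon$.

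By (A.2), $\Pi_{N_m}$ converges in operator norm to the projection on a subspace $N_\infty$ of dimension $d$. The point $\phi_m$ lies in both $\Psi_{m-1}$ and $\Psi_m$, so

$$\|\Pi_{\Psi_m}h-\Pi_{\Psi_{m-1}}h\|=\|(\Pi_{N_m}-\Pi_{N_{m-1}})(h-\phi_m)\|\le\epsilon2^{-m}(1+\|h\|).$$

Hence $\Pi_{\Psi_m}h\to\Pi_{\Psi_\infty}h$, where $\Psi_\infty$ is a translate of $N_\infty$, and $\|\Pi_{\Psi_\infty}h-\Pi_\Psi h\|\le\epsilon(1+\|h\|)$. Passing to the limit in $K_m\Pi_{\Psi_m}h=r_m$ gives $\Psi_\infty\subset\Phi_P$.

Conversely, let $h\in\mathcal N(K)$ with $\|h\|\le1$. Then

$$\|K_m(h-\Pi_{N_m}h)\|=\|(K_m-K)h\|\le2\zeta_{m+1}.$$

Applying (A.4) and letting $m\to\infty$ shows that $h-\Pi_{N_\infty}h$ is orthogonal to every $h_i$, so $h\in N_\infty$. Thus $\Phi_P=\Psi_\infty$, which proves (a).

If $\Gamma=\{\varphi\}$, then $\phi_m=\varphi\in\Psi_m$ for all $m$. Hence $\varphi\in\Phi_P$, and (c) is immediate.

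If $\Gamma$ is the ball, then $\|\Pi_{\Phi_P}\varphi\|\le\|\varphi\|+\epsilon(1+C)<C$, so $\Phi_P$ meets its interior. Let $\phi\in\Phi_P$ with $\|\phi\|<C$, and take $\theta_{m_j}\to\phi$. Projections are nonexpansive, so $\Pi_{\Psi_{m_j-1}}\theta_{m_j}\to\phi$. These points eventually lie in $\Gamma$, and then they equal $\phi_{m_j}$. Such $\phi$ are dense in $\Phi_P\cap\Gamma$, and the set of limit points is closed. This proves (c). □

For the upper bounds, define $A:\mathcal E\to\ell_2$ and $s\in\ell_2$ by

$$(A\phi)_j=2^{-j}\mathbb E[\phi(Z)\mathbf 1\{W\in D_j\}],\qquad s_j=2^{-j}\mathbb E[Y\mathbf 1\{W\in D_j\}].$$

Then $(A\phi)_j=2^{-j}\langle\phi,p_j\rangle$, where $p_j(z)=\Pr(W\in D_j|Z=z)$, so $A$ is Hilbert–Schmidt. Since the sets $D_j$ determine finite signed measures, $\mathcal N(A)=\mathcal N(K)$ and $\Phi_P=\{\phi:A\phi=s\}$.

**Proposition A.1.3.** *Let $P\in\mathcal M_\infty(\Theta)$. The distance from $\tilde\varphi_n$ to $\Phi_P\cap\Theta$ tends to zero in probability, in norm if $\Theta$ is compact, and in a metric for the weak topology if $\Theta=B$.*

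*Proof.* Put $\Delta(\phi)=\|A\phi-s\|$. Then $\mathbb E|\hat\Delta(\phi)-\Delta(\phi)|^2\le\mathbb E(Y-\phi(Z))^2/n$, which is $O(1/n)$ uniformly on $\Theta$. The largest error over the $\lceil n^{1/4}\rceil$ candidates is therefore $o_P(1)$. The minimum of $\Delta$ over the candidates tends to zero, so $\Delta(\tilde\varphi_n)=o_P(1)$. In the stated topology, $\Theta$ is compact and $\Delta$ is continuous, because $A$ is a compact operator. Hence $\Delta$ is bounded away from zero outside any neighborhood of its zero set $\Phi_P\cap\Theta$. □

*Proof of Theorem 3.1.* Let $\hat T_n$ be consistent. Fix $\varphi\in\Theta$ and a finite-dimensional subspace $N_0\subset\mathcal E_0$ with $1\le\dim N_0\le d$. Apply Proposition A.1.2 with $\Gamma=\{\varphi\}$ and $P_*=P[1,\langle\varphi,1\rangle]$, whose null space is $\mathcal E_0$. By consistency, we can choose $n=n(Q,m)$ so that

$$\mathbb E_Q\big[1\wedge\operatorname{dist}\big(\hat T_n,T(\{\varphi\})\big)\big]\le1/m.$$

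By (b), $\hat T_{n_m}\to T(\{\varphi\})$ in $P$-probability. Since $P\in\mathcal M_d(\Theta)$, consistency also gives $\hat T_{n_m}\to T(\Phi_P)$, so the two limits agree. Letting $\epsilon\to0$ in (1) and using the continuity of $T$, we obtain

$$T(\varphi+N_0)=T(\{\varphi\}).\tag{A.5}$$

If $d=\infty$, this extends to every closed subspace of $\mathcal E_0$, by taking increasing finite-dimensional subspaces with dense union. Hence $T(\Phi_P)=T(\{\varphi\})$ for all $P\in\mathcal M_d(\Theta)$ and $\varphi\in\Phi_P\cap\Theta$.

Now let $\mathbb E_PY=\mathbb E_{P'}Y$, and take $\varphi\in\Phi_P\cap\Theta$ and $\varphi'\in\Phi_{P'}\cap\Theta$. If they differ, then $\varphi-\varphi'$ is a nonzero element of $\mathcal E_0$. Applying (A.5) twice to the line through them gives $T(\{\varphi\})=T(\{\varphi'\})$. □

*Proof of Corollary 3.1.* Take a nonconstant $\varphi\in\Theta$. The space $\mathcal E_0$ is not a union of two proper subspaces, so it contains a unit vector $\nu$ with $\langle\varphi,\nu\rangle\langle\mu,\nu\rangle\ne0$. At the line $\varphi+\mathbf R\nu$, we have $\varphi_1=\varphi-\langle\varphi,\nu\rangle\nu$ and $\mu_0=\langle\mu,\nu\rangle\nu$. At $\{\varphi\}$, we have $\varphi_1=\varphi$ and $\mu_0=0$. Each of the three features therefore violates (A.5).

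Suppose that a test declares completeness with probability tending to one in every complete model. Choose $n(Q,m)$ so that this probability exceeds $1-1/m$. By (a) and (b), the test also declares completeness with probability tending to one along $(n_m)$ under a law whose null space has dimension one. □

*Proof of Theorem 3.2.* We start with the upper bounds. Let $\phi\in\Phi_P\cap\Theta$ and $c=\mathbb EY$. The functions $\phi-\varphi_1\in\mathcal N(K)$ and $\varphi_1-c\in\mathcal N(K)^\perp$ are orthogonal, so their sum and their difference have the same norm. Consequently,

$$\|\phi-\varphi_1\|^2\le\|\phi-c\|^2\le V,\qquad\Big\|\frac{\phi+c}2-\varphi_1\Big\|^2=\frac14\|\phi-c\|^2\le\frac V4.$$

Since $\tilde\varphi_n$ is bounded and $c=\langle\phi,1\rangle$, Proposition A.1.3 yields all three upper bounds.

For the lower bounds, let $d\ge1$ and $V>0$. Take $\varphi\in\Theta$ with variance $V$, and put $c=\langle\varphi,1\rangle$. We use Proposition A.1.2 with $\Gamma=\{\varphi\}$, $P_*=P[1,c]$, and $\Psi$ the line through $\varphi$ and $c$. Since $\Pi_\Psi0=c$, the best approximation under the resulting law $P$ satisfies

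$$\|\varphi-\varphi_1\|\ge\sqrt V-\epsilon.$$

Let $\hat\varphi_n$ have limiting risk at most $R<\infty$. Projecting it on the ball of radius $\max_\Theta\|\phi\|$ does not increase its loss, so we may assume that it takes values in this ball. Choose $n=n(Q,m)$ with $\mathbb E_Q\|\hat\varphi_n-\varphi\|^2\le R+1/m$. The function $\|\cdot-\varphi\|^2$ is bounded and Lipschitz on the ball, so (b) gives

$$\limsup_m\mathbb E_P\|\hat\varphi_{n_m}-\varphi\|^2\le R.$$

The same bound holds with $\varphi_1$ in place of $\varphi$, because $P\in\mathcal M_1(\Theta)$. By Minkowski's inequality, $\sqrt V-\epsilon\le2\sqrt R$. Hence $R\ge V/4$.

If $\hat\varphi_n$ is consistent on $\mathcal M_0(\Theta)$, choose $n(Q,m)$ as in the proof of Theorem 3.1. Then $\hat\varphi_{n_m}\to\varphi$ in $P$-probability. For $\epsilon<\sqrt V$, Fatou's lemma gives $\mathcal R_d(\hat\varphi)\ge(\sqrt V-\epsilon)^2$, and we let $\epsilon\to0$. □

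*Proof of Theorem 3.3.* For a bounded operator $M$, put $R_\alpha(M)=(\alpha I+M^*M)^{-1}M^*$. We have $\|R_\alpha(M)\|\le1/(2\sqrt\alpha)$ and

$$R_\alpha(M)-R_\alpha(M')=(\alpha I+M^*M)^{-1}\big[\alpha(M-M')^*+M^*(M'-M)M'^*\big](\alpha I+M'M'^*)^{-1}.$$

Therefore

$$\|R_\alpha(M)-R_\alpha(M')\|\le\frac5{4\alpha}\|M-M'\|.\tag{A.6}$$

Let $\Pi_k$ be the projection on the first $k$ elements of an orthonormal basis of $\mathcal E$, with $\Pi_k=I$ if $k\ge\dim\mathcal E$. Put $A_k=A\Pi_k$ and $k=\lceil n^{1/2}\rceil$. The sample analogues satisfy $\mathbb E\|\hat A_k-A_k\|^2\le k/n$ and $\mathbb E\|\hat s-s\|^2\le\mathbb EY^2/n$. If $\alpha_n\to0$ and $\alpha_n\ge n^{-1/8}$, then (A.6) gives

$$R_{\alpha_n}(\hat A_k)\hat s=R_{\alpha_n}(A_k)s+o_P(1).$$

We show that the leading term tends to $\varphi_1$.

In case (i), the range of $A$ is finite-dimensional, contains $s$, and is invariant under $A_kA_k^*$. On this space, $\alpha_nI+A_kA_k^*$ converges to the invertible operator $AA^*$. Hence $A_k^*(\alpha_nI+A_kA_k^*)^{-1}s\to A^*(AA^*)^{-1}s=\varphi_1$.

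In cases (ii) and (iii), we use $\|A-A_k\|\le\sup_j\|(I-\Pi_k)p_j\|=O(\delta_k)$ for a known sequence $\delta_k\to0$. In (ii), take the normalized indicators of the atoms as the basis, and let $\delta_k^2$ be the mass outside the first $k$ atoms. In (iii), take the Haar basis ordered by scale. The $p_j$ are uniformly Hölder, so the error decays polynomially and $\delta_k=1/\log(k+1)$ is valid. With $\alpha_n=\max(n^{-1/8},\delta_k^{1/2})$, (A.6) lets us replace $A_k$ by $A$. Then $R_{\alpha_n}(A)s\to\varphi_1$ by the spectral theorem.

Applying this estimator to the outcome $Y-h_i(Z)$ and adding $h_i$ gives a consistent estimator $\hat q_i$ of $\Pi_{\Phi_P}h_i$. Put $\hat\rho(\Psi)=\sum_i2^{-i}(1\wedge\|\Pi_\Psi h_i-\hat q_i\|)$. Let $\hat\Phi$ be the first term of a dense sequence in $\mathcal S$ at which $\hat\rho$ is within $1/n$ of its infimum. Then $\rho(\hat\Phi,\Phi_P)\le2\hat\rho(\Phi_P)+1/n=o_P(1)$.

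In case (iv), $\|K\|\le1$ implies $\|R_\alpha(K)r-\varphi_1\|\le C\alpha^{(\beta\wedge2)/2}$. Choose $\alpha_j$ so that this bound is at most $2^{-j}$, and put $\psi_j=R_{\alpha_j}(K)r$. Since $f$ and $r$ are square integrable, orthogonal series estimators $\hat K$ and $\hat r$, with bounded basis functions and slowly increasing dimension, are consistent in norm. By (A.6), $\hat\psi_j=R_{\alpha_j}(\hat K)\hat r$ is consistent for $\psi_j$ for each fixed $j$.

Let $\chi_j$ be the projection on the ball of radius $2^{1-j}$, which contains $\psi_{j+1}-\psi_j$. The series

$$\hat\psi_1+\sum_{j\ge1}\chi_j(\hat\psi_{j+1}-\hat\psi_j)$$

converges term by term in probability, and its tails are uniformly small. Its limit is $\psi_1+\sum_j(\psi_{j+1}-\psi_j)=\varphi_1$. □

*Proof of Theorem 4.1.* For finite $k$, the function $e_{j,k}$ is smooth, has unit norm, and is orthogonal to $1$ and $\varphi$. Functions with different $j$ have disjoint supports, and $e_{j,k}\to0$ weakly as $k\to\infty$. In particular, $f_x$ has uniform marginals.

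(i) The series $\sum_j\sigma_j\gamma_je_{j,1}(w)$ converges uniformly with all its derivatives. The remaining terms of $f_x-1$ are supported on the squares $(2^{-j},2^{1-j})^2$, which accumulate only at the origin. On the $j$th square the term is $O(2^{j-j^2})$. Their sum is thus smooth away from the origin and is $O(z^2+w^2)$ near it.

(iii) Put $a_j=\gamma_j\varphi+e_{j,x_j}$. On $\mathcal E_0$, we have $K^*K=\sum_j\sigma_j^2\,a_j\otimes a_j$, so $\varphi_1$ is the projection of $\varphi$ on the closed span of the $a_j$. If some $x_j=\infty$, this span contains $\varphi$. Otherwise, with $|\gamma|^2=\sum_j\gamma_j^2$,

$$\varphi_1=\frac1{1+|\gamma|^2}\sum_j\gamma_ja_j,$$

since the right side and $\varphi$ both have inner product $\gamma_l$ with every $a_l$. Then $\|\varphi_1\|^2=\langle\varphi_1,\varphi\rangle=|\gamma|^2/(1+|\gamma|^2)\le\epsilon^2$.

(ii) Let $F=\{j:x_j<\infty\}$ and $\tau=\sum_{j\notin F}\sigma_j^2\gamma_j^2$. All sums below run over $F$. Let $\mathcal H$ be the set of functions

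$$y=t\varphi+\sum_jc_je_{j,x_j}\quad\text{with}\quad\sum_j\sigma_j^{-2l}c_j^2<\infty\ \text{ for all }l\ge1,$$

where we also require $t=\sum_j\gamma_jc_j$ if $\tau=0$. The sequence $(\gamma_j)$ satisfies the summability condition, so $\varphi_1\in\mathcal H$ in both cases of (iii).

Given $y\in\mathcal H$ and $t'\in\mathbf R$, put $c_j'=\sigma_j^{-2}c_j-\gamma_jt'$ and $y'=t'\varphi+\sum_jc_j'e_{j,x_j}$. Then

$$K^*Ky'=\Big(\tau t'+\sum_j\gamma_jc_j\Big)\varphi+\sum_jc_je_{j,x_j}.$$

If $\tau>0$, take $t'=(t-\sum_j\gamma_jc_j)/\tau$. If $\tau=0$, take $t'=\sum_j\gamma_j\sigma_j^{-2}c_j/(1+|\gamma|^2)$, which gives $t'=\sum_j\gamma_jc_j'$. In both cases $y'\in\mathcal H$ and $K^*Ky'=y$. By iteration, $\varphi_1$ is in the range of every integer power of $K^*K$, which proves (ii).

For the last claim, give $\mathcal X$ the product topology, in which it is compact and metrizable. The map $x\mapsto f_x$ is weakly continuous, being a uniformly convergent series of weakly continuous terms. Let $E_n$ be the event that a test declares $\varphi_1=\varphi$. By Proposition A.1.1, $x\mapsto P_x^n(E_n)$ is continuous.

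If the test were consistent, these functions would converge pointwise to the indicator of $\mathcal X\setminus\mathbf N^{\mathbf N}$. This set and its complement are both dense, so the indicator is nowhere continuous. That contradicts Baire's theorem, by which a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. Finally, a consistent estimator of $\varphi_1$ or of $\langle\varphi_1,\varphi\rangle$ would give a consistent test, by comparing the estimated inner product with $1/2$. □

*Proof of Theorem 5.1.* Part (i) follows from Proposition A.1.3, because $L$ is uniformly continuous on the weakly compact ball.

For part (ii), take $\varphi\in\Psi$ with $\|\varphi\|<C$, and apply Proposition A.1.2 with $\Gamma=B$. For a complete model $Q$ with structural function $\varphi_Q$, choose $n=n(Q,m)$ so that

$$\mathbb E_Q\big[1\wedge\operatorname{dist}(\hat T_n,L(\varphi_Q))\big]\le1/m.$$

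By (b), $\mathbb E_P[1\wedge\operatorname{dist}(\hat T_{n_m},L(\phi_m))]\le3/m$. By (c), each $\phi\in\Phi_P\cap B$ is the limit of a subsequence $(\phi_{m_j})$. Along it, $n_{m_j}\to\infty$ and $\hat T_{n_{m_j}}\to L(\phi)$ in $P$-probability. □

*Proof of Corollary 5.1.* Apply Theorem 5.1(ii) with $P_*=P[1,0]$, $\Psi=\mathbf R\mu$, and $\epsilon/(2+2C)$ in place of $\epsilon$. By (1), $\Phi_P$ contains points within $\epsilon/2$ of each of $\pm(C-\epsilon/2)\mu$. These points lie in $B$. Since $I_P$ is an interval, it contains $[-C+\epsilon,C-\epsilon]$. □
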